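# Space-Optimal Probabilistic Synopses for Linear Queries on Bounded Data

Claude

*Autonomous unpublished manuscript*

Wavelet synopses can be tuned to control the error of each individual answer, but the tuning is optimal only among synopses of one format. In this article, we optimize over *all* data structures. We assume that each coefficient (or data value) lies in a known interval, and that a finite workload of linear queries is given, each with a fixed additive tolerance. Random coins are shared, and information that does not depend on the data is free. Suppose that some B-bit data structure meets each tolerance with probability 2/3. For every ε ∈ (0,1], we construct a synopsis of O_ε(B) bits that answers each query within 1+ε times its tolerance with probability 0.99. The construction maximizes a determinantal objective by local search over integer query weights, and solves polynomially many convex programs. The fractional relaxation of this objective gives the optimal size of an *unbiased* synopsis with prescribed variances, up to a constant factor and one bit. Both synopses are rounded linear sketches. They can be maintained under updates of bounded total movement with a logarithmic space overhead. We also treat data of bounded energy.

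Categories and Subject Descriptors: E.4 [**Coding and Information Theory**]: *data compaction and compression*; H.2.4 [**Database Management**]: Systems—*query processing*

General Terms: Algorithms, Theory

Additional Key Words and Phrases: Data synopses, randomized rounding, linear sketches, Lewis weights, space lower bounds

## 1. INTRODUCTION

An approximate query processor replaces a large data set by a small synopsis. Its users see one answer at a time, so an average error bound tells them little. Garofalakis and Gibbons [2004] made this point for wavelets. Their *probabilistic wavelet synopses* round each coefficient at random, with probabilities chosen to control the variance or bias of every reconstructed value.

Their article leaves several questions open. How should space be spent to obtain good guarantees for range aggregates? Would another representation serve better than the Haar basis? Can a synopsis stay optimal while the data changes? Behind these lies a single problem: *given the queries and the accuracy required of each, find the smallest synopsis of any kind.* We solve this problem for additive tolerances on bounded data, up to a factor 1+ε in error and a factor depending only on ε in space.

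### 1.1 The Problem with a Fixed Format

Let n be a power of 4. Consider a square array whose only nonzero nonstandard Haar coefficients are x₁,…,xₙ ∈ [0,1]. Coefficient xᵢ is added to rows 2i−1 and 2i of the first column, and subtracted from the same rows of the second. We want all range sums, with tolerance 2√n.

Suppose that every xᵢ equals 1, and that unbiased, independent rounding retains it with probability yᵢ. The estimated sum of the first column has variance Σ4(1/yᵢ−1). Making this at most 4n forces Σyᵢ ≥ n/2.

Yet 2√n bits suffice. Record every √n-th prefix sum of the first column, rounded to the nearest multiple of √n. Consecutive records differ by 0 or √n, so each costs one bit. Every prefix sum is then known within √n, and every range sum within 2√n.

Thus the best synopsis of a given format can be far from the best synopsis. Here a better format was easy to guess. For a general workload, we need a method for finding one and a proof that no other does much better.

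### 1.2 Our Solution: Synopses Chosen by a Determinant

We assign a potential to every collection of queries. It is the logarithm of a regularized determinant plus the sum of certain sampling weights. We insert queries that raise the potential substantially and delete those that contribute little. When no insertion helps, every query can be answered from the chosen ones and a small random sample. When no deletion helps, the chosen queries certify that *every* data structure needs comparable space.

Let B be the least number of bits with which any data structure meets each tolerance with probability 2/3, for all data in the given intervals. In the model of Section 2, we prove the following.

1. We construct a synopsis of O(Bε⁻⁵log(2/ε)) bits whose error on each query is at most 1+ε times its tolerance with probability 0.99 (Theorem 3.8). The ratio does not depend on the number of coefficients, the number of queries, the dimensionality, or the basis. With a further factor logarithmic in the number of queries, all answers are accurate with certainty (Corollary 3.9).
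2. The least size of an unbiased synopsis with prescribed variances is the value of a concave program, up to a constant factor and one bit. We attain this size with no increase in any variance (Theorem 3.10).
3. Both synopses support updates. If each coefficient stays in its interval and travels at most τ times the interval's length in total, the first needs O_ε(B log(2+Bτ)) expected bits (Theorem 3.11). The benchmark B is still that of *static* data structures.
4. The two optimal sizes correspond to the integer and fractional optima of one objective. In this sense, the price of unbiasedness is an integrality gap (Corollary 3.12).
5. For data of bounded energy, no intervals are needed, and an unbiased linear sketch is optimal up to constants (Theorem 4.1).

### 1.3 Outline

Section 2 defines the model. Section 3 develops the synopses and the lower bounds, and Section 4 treats bounded energy. Sections 5–7 cover related work, limitations, and conclusions.

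## 2. SYNOPSIS BASICS

### 2.1 Data, Queries, and Tolerances

The data is described by n numbers, each in a known interval. They may be cell values, or coefficients in any wavelet basis in any number of dimensions. Rescaling the intervals, we write the data as x ∈ [0,1]ⁿ.

A *workload* is a finite set Q of linear queries, such as point queries, range sums, or range averages. Each has a positive tolerance. After we subtract a known constant and divide by the tolerance, query q asks for ⟨a_q,x⟩ with tolerance 1.

We write |·| for the Euclidean norm and ‖·‖₁ for the ℓ₁ norm. For y ≥ 0, we put ‖r‖²_y = Σrᵢ²/yᵢ. This notation requires rᵢ = 0 wherever yᵢ = 0, and such terms are omitted from all sums. Entropies are in nats.

### 2.2 Synopses and Their Size

A *scheme* has a random string R that is independent of x. Its encoder produces a message M from (x,R), and for each R the messages form a prefix-free set. Its decoder answers q from (M,R,q). The *size* of the scheme is the supremum over x of the expected message length. Both parties know the workload and the intervals, and only M is charged.

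We use the following benchmarks. Each is an infimum over all schemes, with no limit on computation.

| Symbol | Inputs | Requirement for each input and each query |
|---|---|---|
| B(α), with B = B(1) | [0,1]ⁿ | Error at most α with probability at least 2/3 |
| B₀ | {0,1}ⁿ | Error at most 1 with probability at least 2/3 |
| U | [0,1]ⁿ | Unbiased, with variance at most 1 |

Clearly B₀ ≤ B.

We call a construction *efficient* if it uses polynomially many real-arithmetic operations, eigendecompositions, and convex programs of polynomial size. The polynomial is in n, |Q|, 1/ε, and log(2+max|a_q|). We treat these operations as exact.

### 2.3 An Information Inequality

The following bound is standard; compare Russo and Zou [2016].

LEMMA 2.1. *Let G be a standard Gaussian vector, and run a scheme of size b on an input determined by G. Every vector Z determined by (M,R) satisfies*

$$E\langle G,Z\rangle\le\sqrt{2b\ln 2\cdot E|Z|^2}.$$

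PROOF. A distribution with mean μ has relative entropy at least |μ|²/2 with respect to the standard Gaussian. Hence

$$E\,\big|E[G\mid M,R]\big|^2\le 2I(G;M,R)\le 2H(M\mid R)\le 2b\ln2 .$$

Now apply the Cauchy–Schwarz inequality. □

## 3. SPACE-OPTIMAL PROBABILISTIC SYNOPSES

### 3.1 The General Approach

Let V be a k×n matrix with columns v₁,…,vₙ. Its rows will be scaled queries. Define

$$S(z)=I+\sum_i \frac{v_iv_i^{T}}{z_i},\qquad f_V(z)=\sum_i z_i+\ln\det S(z),\qquad \Phi(V)=\min_z f_V(z).$$

Here z ≥ 0, and zᵢ > 0 whenever vᵢ ≠ 0. For a nonzero column, f_V tends to infinity as zᵢ tends to zero or to infinity. The minimum is therefore attained at some y, with yᵢ = 0 exactly for the zero columns. We write

$$S=S(y),\qquad d=\sum_i y_i,\qquad \Lambda=\ln\det S,$$

so that Φ(V) = d+Λ. All three numbers are zero if k = 0.

The yᵢ are a regularized form of the ℓ₁ Lewis weights [Lewis 1978; Cohen and Peng 2015]. They will be our sampling rates. The number d will govern how many values we store, and Λ their total precision.

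By the Cauchy–Binet formula,

$$\det S(z)=\sum_{K\subseteq[n]}\frac{\det(V_K^TV_K)}{\prod_{i\in K}z_i},$$

where V_K consists of the columns in K. Thus ln det S(z) is convex in the variables ln zᵢ, and computing Φ is a convex program.

LEMMA 3.1. *The following hold.*

(a) *yᵢ² = vᵢᵀS⁻¹vᵢ, and d = tr(I−S⁻¹) ≤ Λ.*

(b) *$|S^{-1/2}V\xi|^2\le d$ for every ξ ∈ [−1,1]ⁿ.*

(c) *f_V(z) ≥ Φ(V) + Σ(√zᵢ−√yᵢ)².*

(d) *If P is an h×k matrix with orthonormal rows, then PV[0,1]ⁿ+[0,1]ʰ has volume at least $\sqrt{\det(PSP^T)}$.*

PROOF. (a) The first identity is the condition ∂f_V/∂zᵢ = 0. Dividing it by yᵢ and summing gives d = tr(S⁻¹(S−I)). The inequality follows from 1−1/μ ≤ ln μ, applied to the eigenvalues of S.

(b) The matrix with columns $S^{-1/2}v_i/\sqrt{y_i}$ has operator norm at most 1. Apply it to the vector with entries √yᵢ·ξᵢ.

(c) By (a), the derivative of ln det S(z) with respect to ln zᵢ at y is −yᵢ. Convexity gives

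$$f_V(z)-\Phi(V)\ge\sum_i\big(z_i-y_i-y_i\ln(z_i/y_i)\big),$$

where the last term is zero if yᵢ = 0. Now use ln t ≤ 2(√t−1).

(d) This is a form of the volume bound of Ball [1991]. The set is a zonotope generated by the nonzero vectors Pvᵢ and the h unit vectors. Give Pvᵢ the weight ω = yᵢ, and give each unit vector the weight ω = 1. Then S′ = PSPᵀ is the sum of ggᵀ/ω over the generators g.

Each generator satisfies $|S'^{-1/2}g|\le\omega$, because PᵀS′⁻¹P ⪯ S⁻¹ and S′ ⪰ I. For a set K of h generators, Hadamard's inequality therefore gives $|\det g_K|\le\sqrt{\det S'}\prod_K\omega$. By Cauchy–Binet,

$$\det S'=\sum_K\frac{(\det g_K)^2}{\prod_K\omega}\le\sqrt{\det S'}\,\sum_K|\det g_K| .$$

The last sum is the volume of the zonotope. □

The next lemma is the key to the upper bound. A query that barely raises the potential has three parts: a combination of the existing rows, a part that sampling estimates well, and a part of small range.

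LEMMA 3.2. *Suppose that appending a row a to V raises Φ by at most γ. Then a = Vᵀθ+r+s, where*

$$|\theta|^2+\|r\|_y^2\le\gamma e^{\gamma},\qquad \|s\|_1\le\tfrac{\gamma}{2}e^{\gamma/2}.$$

PROOF. Let z be optimal for the enlarged matrix V⁺. Taking a Schur complement gives Φ(V⁺) = f_V(z)+ln(1+ρ), where

$$\rho=\min_\theta\big(|\theta|^2+\|a-V^T\theta\|_z^2\big).$$

Put Δ = Σ(√zᵢ−√yᵢ)². Lemma 3.1(c) yields Δ+ln(1+ρ) ≤ γ. Since ρ ≤ (1+ρ)ln(1+ρ) ≤ e^γ ln(1+ρ), we obtain

$$\rho\le\gamma e^\gamma,\qquad \rho\Delta\le e^\gamma\gamma^2/4 .$$

Take the minimizing θ and let u = a−Vᵀθ, which vanishes wherever z does. Set rᵢ = uᵢ√(yᵢ/zᵢ) and s = u−r. Then |θ|²+‖r‖²_y ≤ ρ. By Cauchy–Schwarz,

$$\|s\|_1=\sum_i\frac{|u_i|}{\sqrt{z_i}}\,\big|\sqrt{z_i}-\sqrt{y_i}\big|\le\sqrt{\rho\Delta}.\qquad\square$$

LEMMA 3.3. *Let β = (S⁻¹)ⱼⱼ. Deleting row j lowers Φ by at most 1−β−ln β.*

PROOF. Let V′ be the remaining matrix, with columns v′ᵢ, and let S′ be S without row and column j. Then det S′ = β det S. The matrix S′⁻¹, padded with zeros, equals

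$$S^{-1}-S^{-1}e_je_j^TS^{-1}/\beta .$$

Put tᵢ = v′ᵢᵀS′⁻¹v′ᵢ/yᵢ, with tᵢ = 0 if yᵢ = 0. The displayed identity gives tᵢ ≤ yᵢ and

$$\sum_i t_i=k-1-\operatorname{tr}S'^{-1}=d-1+(S^{-2})_{jj}/\beta\ge d-1+\beta .$$

Convexity in ln z now shows, for every z > 0, that

$$f_{V'}(z)\ge\ln\det S'+\sum_i\big(z_i-t_i\ln(z_i/y_i)\big)\ge\ln\det S'+\sum_i t_i .$$

The second step uses ln(zᵢ/yᵢ) ≤ zᵢ/yᵢ−1 and tᵢ ≤ yᵢ. Taking the infimum over z gives Φ(V′) ≥ Λ+ln β+d−1+β. □

### 3.2 Rounding and Sampling

Fix V and an accuracy parameter T ≥ 1. Let the rows of P be orthonormal eigenvectors of S for its eigenvalues μ₁,…,μ_h that exceed 2. By Lemma 3.1(a), h ≤ 2d. If d = 0, the synopsis is empty. Otherwise it has two parts.

- *Aggregates.* Round each entry of PVx to an adjacent multiple of 1/√T, independently and without bias. Call the result Z.
- *Sample.* Use the shared coins to draw m = ⌈8Td⌉ independent indices i₁,…,i_m from the distribution y/d. For each draw l, store an independent bit X_l with mean $x_{i_l}$.

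LEMMA 3.4. *This synopsis always fits in Λ/(2 ln 2)+O(Td)+1 bits. For every a = Vᵀθ+r, it gives an unbiased estimate of ⟨a,x⟩ with variance at most (|θ|²+‖r‖²_y)/T.*

PROOF. Put N = |θ|²+‖r‖²_y, θ′ = (I−PᵀP)θ, and r′ = r+Vᵀθ′. The vector θ′ involves only eigenvalues at most 2, so

$$\|V^T\theta'\|_y^2=\theta'^T(S-I)\theta'\le|\theta|^2 .$$

Hence ‖r′‖²_y ≤ 2N. Since a = (PV)ᵀPθ+r′, the estimate

$$\langle P\theta,Z\rangle+\frac dm\sum_{l=1}^m\frac{r'_{i_l}}{y_{i_l}}X_l \tag{1}$$

is unbiased. Its first term has variance at most |θ|²/(4T). For the second term we use only E[X_l² | i_l] ≤ 2, leaving slack for Section 3.6. Its variance is then at most 2d‖r′‖²_y/m ≤ N/(2T). The two terms are independent, which proves the variance bound.

Encode each integer √T·Zⱼ by its sign, the ⌈½log₂μⱼ⌉ low-order bits of its magnitude, and the remaining quotient in unary. Put tⱼ = |(PVx)ⱼ|/√μⱼ. The quotient is at most √T·tⱼ+1. Lemma 3.1(b) gives Σtⱼ² ≤ d, so Σtⱼ ≤ √(hd) ≤ √2·d. The aggregates therefore take Λ/(2 ln 2)+O(√T·d) bits. The sample takes m bits. □

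### 3.3 Selecting the Queries

Fix 0 < η ≤ 1/20, and set

$$\lambda=\eta(1-\eta)/2,\qquad \kappa=2\eta+2\eta^2 .$$

For a multiset J of k queries, let V have the rows λa_q for q ∈ J, and define

$$F(J)=\Phi(V)-\kappa k .$$

Call J *stable* if no single insertion or deletion raises F by η² or more. Our algorithm starts with J empty and makes such moves until J is stable.

Let α = max|a_q|. Evaluating f_V at the all-ones vector gives F(J) ≤ n+n ln(1+kα²)−κk. Hence the algorithm stops after O(nη⁻²log(n(2+α)/η)) moves, and is efficient.

LEMMA 3.5. *If J is stable, then d ≥ ηk, and every query has a decomposition a_q = Vᵀθ+r+s with*

$$|\theta|^2+\|r\|_y^2\le 11/\eta,\qquad \|s\|_1\le 2+8\eta .$$

PROOF. If (S⁻¹)ⱼⱼ > 1−η, Lemma 3.3 shows that deleting row j lowers Φ by at most η−ln(1−η) ≤ κ−η². This contradicts stability. Thus every diagonal entry of I−S⁻¹ is at least η, and d ≥ ηk.

Inserting any query raises Φ by at most γ = 2η+3η². Apply Lemma 3.2 to λa_q and divide by λ. For η ≤ 1/20, we have γe^γ/λ² ≤ 11/η and

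$$\frac{\gamma e^{\gamma/2}}{2\lambda}=\frac{(2+3\eta)e^{\gamma/2}}{1-\eta}\le2+8\eta .$$

The middle expression is convex in η, so it suffices to check the last inequality at η = 0 and η = 1/20. □

### 3.4 Optimality among All Data Structures

We now show that every scheme must pay for both d and Λ. One difficulty is that a scheme may make arbitrarily large errors on a third of the queries.

LEMMA 3.6. *If J is stable, then d = O(B₀η⁻²log(1/η)).*

PROOF. Assume k ≥ 1, and take a scheme of size b that meets the requirement defining B₀. Let δ be a sufficiently small constant multiple of η⁴, so that

$$8\delta\ln(1/\delta)+6\delta\le\eta^3/256 .$$

The median of t = O(log(1/η)) independent copies has size at most tb and fails on each query with probability at most δ. We work with this scheme.

*The input.* Let G be a standard Gaussian vector in ℝᵏ. Put $g=S^{-1/2}G$ and ξᵢ = sign⟨vᵢ,g⟩, with sign 0 = 1. Run the scheme on x = (**1**+ξ)/2. By Lemma 3.1(a), ⟨vᵢ,g⟩ has standard deviation yᵢ. Hence

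$$E\langle g,V\xi\rangle=c_0d,\qquad c_0=\sqrt{2/\pi}. \tag{2}$$

*Repairing the answers.* The answers give an estimate u of Vξ. Its coordinates have error at most 2λ outside a set D₀, where E|D₀| ≤ δk. Let u* be u with the coordinates in D₀ replaced by their true values. Since S ⪰ I and d ≥ ηk,

$$|S^{-1/2}u^*|\le\sqrt d+\eta\sqrt k\le2\sqrt d .$$

Among all vectors ũ with $|S^{-1/2}\tilde u|\le2\sqrt d$, choose by a fixed rule one that agrees with u in the most coordinates. Then ũ is determined by (M,R). Because u* is a candidate, ũ and u* differ on a set D of size at most 2|D₀|.

We split the left side of (2) according to Vξ = (Vξ−u*)+(u*−ũ)+ũ.

*First term.* Each gⱼ has variance at most 1, so

$$E\langle g,V\xi-u^*\rangle\le2\lambda c_0k\le c_0(1-\eta)d .$$

*Second term.* For K ⊆ [k], let Π_K be the orthogonal projection onto the span of $\{S^{-1/2}e_j:j\in K\}$. The vector $S^{-1/2}(u^*-\tilde u)$ lies in the range of Π_D and has length at most 4√d. Thus ⟨g,u*−ũ⟩ ≤ 4√d·|Π_D G|.

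For fixed K, we have $E\exp(|\Pi_KG|^2/4)=2^{|K|/2}$. Jensen's inequality gives

$$\exp E\Big[\tfrac14|\Pi_DG|^2-|D|\ln\tfrac1\delta\Big]\le\sum_K\delta^{|K|}2^{|K|/2}\le e^{\sqrt2\,\delta k}.$$

It follows that E|Π_D G|² ≤ (8δ ln(1/δ)+6δ)k ≤ η²d/256. The second term is therefore at most ηd/4.

*Third term.* Lemma 2.1 gives $E\langle g,\tilde u\rangle\le2\sqrt{2tbd\ln2}$.

Combining the three bounds with (2) yields $(c_0-\tfrac14)\eta d\le2\sqrt{2tbd\ln2}$. Since c₀−1/4 > 1/2, we conclude that d ≤ 32tb ln 2/η². □

LEMMA 3.7. *Every multiset J of k queries satisfies Λ ≤ 3B ln 2+7k.*

PROOF. Let 𝒞 be the finite set of integer vectors ⌊Vx⌋ with x ∈ [0,1]ⁿ. The cubes c+[0,2]ᵏ, for c ∈ 𝒞, cover V[0,1]ⁿ+[0,1]ᵏ. Lemma 3.1(d) gives

$$\Lambda/2\le\ln|\mathcal C|+k\ln2. \tag{3}$$

Fix one input for each member of 𝒞. Take a scheme of size b that meets the requirement defining B, and run it on the input for a uniformly random C ∈ 𝒞. If the j-th answer is accurate, then Cⱼ is one of three integers determined by (M,R).

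Let ιⱼ ≥ 0 be the negative logarithm of the conditional probability of Cⱼ given C₁,…,Cⱼ₋₁. Then ΣEιⱼ = H(C). Predict Cⱼ by an equal mixture of this conditional distribution and the uniform distribution on the three integers. The logarithmic loss is at most ln 6 if the answer is accurate, and at most ln 2+ιⱼ otherwise.

Given C, the input is fixed, so the answer is inaccurate with probability at most 1/3. Conditional entropy is at most the expected logarithmic loss of any predictor. Hence

$$H(C\mid M,R)\le k\ln6+H(C)/3 .$$

On the other hand, H(C) ≤ b ln 2+H(C | M,R). Thus ln|𝒞| = H(C) ≤ (3/2)(b ln 2+k ln 6). Substitute this into (3). □

THEOREM 3.8. *For every finite linear workload on [0,1]ⁿ and every ε ∈ (0,1], one can efficiently construct a scheme, with efficient encoding and decoding, whose messages always have at most*

$$\tfrac32B+O\big(B_0\,\varepsilon^{-5}\log(2/\varepsilon)\big)=O_\varepsilon(B)$$

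*bits. For every input and every query, the answer has bias at most 1+ε/5 and standard deviation at most ε/20. In particular, its error exceeds 1+ε with probability at most 1/256.*

PROOF. Take η = ε/20, find a stable J, and build the synopsis of Section 3.2 with T = 11/η³.

To answer q, compute the decomposition of Lemma 3.5; the proof of Lemma 3.2 does this explicitly. Return the estimate (1) plus ½Σsᵢ. The variance is at most η², and the bias is

$$\Big|\sum_i s_i\big(\tfrac12-x_i\big)\Big|\le\tfrac12\|s\|_1\le1+4\eta .$$

Chebyshev's inequality gives the probability bound.

If J is empty, no bits are stored. Otherwise Td ≥ 1, and Lemma 3.4 bounds the length by Λ/(2 ln 2)+O(d/η³). Apply Lemma 3.7, the bound k ≤ d/η, and Lemma 3.6. □

COROLLARY 3.9. *One can efficiently construct a scheme of size O_ε(B log(2|Q|)) whose errors on all queries are at most 1+ε with probability 1.*

PROOF. If J is empty, the answers above are deterministic and already accurate. Otherwise, use the median of O(log(2|Q|)) independent copies, so that all answers are accurate with probability at least 1/2. The encoder checks them and, on failure, repeats with fresh shared coins. It stores the successful copies and the attempt number in unary. The latter costs O(1) expected bits. This is absorbed in the bound, since d ≥ η and Lemma 3.6 imply B = Ω_ε(1). □

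### 3.5 Unbiased Synopses

We now allow a query to be selected fractionally. For w ∈ [0,∞)^Q, let V_w have the rows √w_q·a_q, and define

$$\Psi=\max_{w\ge0}\Big(\Phi(V_w)-\sum_qw_q\Big).$$

For fixed z > 0, Sylvester's determinant identity shows that $f_{V_w}(z)$ depends on w only through Σw_q a_q a_qᵀ, and is continuous and concave in w. The objective is therefore concave and upper semicontinuous. It tends to −∞ as Σw_q grows, so the maximum is attained.

THEOREM 3.10. *There are absolute constants c, C > 0 such that every finite linear workload on [0,1]ⁿ satisfies*

$$c\Psi\le U\le C\Psi+1 .$$

*An efficient unbiased scheme attains the upper bound, with variance at most 1 on every query.*

PROOF. Let w be optimal, and let y, S, d, Λ belong to V = V_w. We first derive two consequences of optimality.

Appending the row √t·a_q has the same effect on Φ as raising w_q by t. It therefore raises Φ by at most t. Apply Lemma 3.2, divide by √t, and let t tend to zero along a convergent subsequence. The third part vanishes, leaving

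$$a_q=V^T\theta+r,\qquad|\theta|^2+\|r\|_y^2\le1. \tag{4}$$

Next, rescaling z and applying Lemma 3.1(c) gives, for 0 < t < 1,

$$\Phi(\sqrt{1-t}\,V)=\min_z\Big(f_V(z)-t\sum_i z_i\Big)\ge\Phi(V)-\frac{td}{1-t}.$$

Optimality of w bounds the left side above by Φ(V)−tΣw_q. Letting t tend to zero yields Σw_q ≤ d. Since Ψ = d+Λ−Σw_q and d ≤ Λ, we have

$$\Lambda\le\Psi\le2\Lambda .$$

*Upper bound.* Use Lemma 3.4 with T = 1. The decoder finds a decomposition (4) by least squares.

*Lower bound.* Take an unbiased scheme of size b with variances at most 1. Its answers give an unbiased estimate of Vx with mean squared error at most Σw_q ≤ d.

First use the random input of Lemma 3.6. The scheme gives an unbiased estimate u of Vξ with E|u−Vξ|² ≤ 4d. Thus $E|S^{-1/2}u|^2\le5d$. By (2), unbiasedness, and Lemma 2.1,

$$c_0d=E\langle G,S^{-1/2}u\rangle\le\sqrt{10\,bd\ln2}.$$

Hence d = O(b).

Now take P and h as in Section 3.2, and suppose h ≥ 1. Let Y be uniform on PV[0,1]ⁿ+[0,1]ʰ, and write Y = PVx+e by a fixed measurable rule. Running the scheme on x gives an unbiased estimate Ŷ of PVx, so E|Y−Ŷ|² ≤ d+h ≤ 3d.

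Comparison with a standard Gaussian centered at Ŷ bounds the differential entropy of Y given (M,R) by (h/2)ln(2π)+3d/2 ≤ 4d. By Lemma 3.1(d), the differential entropy of Y is at least ½Σ_{j≤h} ln μⱼ. The difference between the two entropies is at most b ln 2, so

$$\sum_{j\le h}\ln\mu_j\le2b\ln2+8d .$$

This also holds if h = 0. Every other eigenvalue μ lies in [1,2] and satisfies ln μ ≤ 2(1−1/μ). Together these contribute at most 2d. Therefore Λ ≤ 2b ln 2+10d = O(b). □

### 3.6 Incremental Maintenance

Before rounding, both synopses are linear functions of x, and the choice of these functions does not depend on x. No optimization has to be repeated when the data changes. In Theorem 3.8, the linear map has O_ε(B₀) rows. It remains to control the precision of the counters.

Consider a sequence of additive updates, of either sign, chosen independently of the coins. Call it *τ-bounded*, for τ ≥ 1, if x starts at zero, stays in [0,1]ⁿ, and the absolute values of the updates to each coordinate sum to at most τ. The number of updates is unrestricted.

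THEOREM 3.11. *Given τ, the accuracy guarantee of Theorem 3.8 can be maintained over every τ-bounded sequence with O_ε(B log(2+Bτ)) expected bits at each time. That of Theorem 3.10 can be maintained with O((U+1)log(2+(U+1)τ)) expected bits.*

PROOF. Unbiased rounding of a number t to an adjacent multiple of g has variance at most g|t|. We keep each counter on a grid and round every increment in this way, with independent coins.

Put Lⱼ = √(dμⱼ) for j ≤ h. Since μⱼ > 2 implies d > 1/2, we have Lⱼ ≥ 1. By Cauchy–Schwarz, row j of PV has ℓ₁ norm at most √(d(μⱼ−1)) ≤ Lⱼ. Give its counter the grid width 1/(4TτLⱼ). This counter is unbiased and has variance at most 1/(4T). The integer it stores has expected magnitude at most

$$(L_j+1)\cdot4T\tau L_j\le8T\tau d\mu_j .$$

Give each of the m sample draws its own counter, with grid width 1/τ. Given the drawn index, this counter is unbiased and has variance at most 1, hence second moment at most 2. Its integer has expected magnitude at most 2τ.

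These are exactly the properties used to analyze (1), so the accuracy guarantees are unchanged. With a self-delimiting integer code, Jensen's inequality bounds the expected space by

$$O\big(\Lambda+(h+m)\log(2+(Td+1)\tau)\big).$$

Insert the bounds on d and Λ from the two theorems. In the first case, either nothing is stored or B = Ω_ε(1). □

### 3.7 Summary of the Approach

To build a synopsis, we choose query weights, compute y and S, and store the rounded aggregates and the sample. Integer weights give Theorem 3.8, and fractional weights give Theorem 3.10. To state this as one formula, take η = ε/20 and extend the objective of Section 3.3 to

$$F(w)=\Phi(\lambda V_w)-\kappa\sum_qw_q .$$

Let F_int and F_frac be its maxima over nonnegative integer and nonnegative real weights.

COROLLARY 3.12. *With constants depending only on ε,*

$$\Omega_\varepsilon\big(B(1+\varepsilon)\big)\le F_{\rm int}\le O_\varepsilon\big(B(1)\big),\qquad F_{\rm frac}+1=\Theta_\varepsilon(U+1).$$

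PROOF. An integer maximizer is a stable multiset. Hence F_int ≤ d+Λ = O_ε(B), by Lemmas 3.5–3.7.

The multiset found by the algorithm results from at least k moves, so its value F is at least η²k. Thus d+Λ = F+κk = O_ε(F_int). Its synopsis has O_ε(d+Λ) bits, which gives the lower bound on F_int.

Substituting w′ = κw shows that F_frac is the value Ψ of the workload scaled by λ/√κ < 1. This scaling does not increase U. By averaging independent copies, it decreases U by a factor of at most ⌈κ/λ²⌉. Apply Theorem 3.10. □

The gap can be as large as n. For point queries with tolerance 1/2, the constant answer 1/2 shows that B = 0. For this workload Ψ is a sum of n equal positive terms, so U = Θ(n).

## 4. EXTENSION TO ENERGY-BOUNDED DATA

Sometimes we know only a bound on the energy |x|², which is the same in every orthonormal wavelet basis. Let B₂ be the least size of a scheme that, for all |x| ≤ 1, answers each query within 1 with probability at least 2/3. The scheme may be biased.

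THEOREM 4.1. *For every finite linear workload, one can efficiently construct a random linear sketch with O(B₂+1) rows. For every x ∈ ℝⁿ and every query, it gives an unbiased answer with variance at most |x|². For |x| ≤ 1, it can be rounded to O(B₂+1) expected bits, with unbiased answers of variance at most 1.*

PROOF. Take a four-wise independent family of N = poly(n) sign vectors. Let Γ be the n×N matrix whose columns are these vectors divided by N. The fourth-moment inequality [Berger 1997] gives |e|/√3 ≤ ‖Γᵀe‖₁ ≤ |e| for all e. Comparing support functions,

$$\Gamma[-1,1]^N\subseteq\{x:|x|\le1\}\subseteq\sqrt3\,\Gamma[-1,1]^N. \tag{5}$$

Run the algorithm of Section 3.3 on the workload {Γᵀa_q}, with η = 1/20. By the first inclusion, a scheme for the unit ball yields one for this workload on [0,1]ᴺ. Lemmas 3.5–3.7 give k, d, Λ = O(B₂).

Write V = V₀Γ, where V₀ has the rows λa_q for q ∈ J. For any query, decompose Γᵀa_q = Vᵀθ+r+s by Lemma 3.5, and put e = a_q−V₀ᵀθ. Then Γᵀe = r+s. Hence |θ|² ≤ 220 and

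$$|e|\le\sqrt3\big(\sqrt d\,\|r\|_y+\|s\|_1\big)=O(\sqrt d+1).$$

Choose a positive integer m = O(d+1) with m ≥ 8|e|² for all queries. Store V₀x and, as in Alon et al. [1999], the products ⟨ζ_l,x⟩ for m independent uniform sign vectors ζ_l. The answer

$$\langle\theta,V_0x\rangle+\frac1m\sum_l\langle\zeta_l,e\rangle\langle\zeta_l,x\rangle$$

is unbiased, with variance at most 3|e|²|x|²/m ≤ 3|x|²/8.

Now let |x| ≤ 1. Round each product to an adjacent integer, independently and without bias. This adds at most 1/32 to the variance and costs O(m) expected bits in unary.

Similarly, round the coordinates of V₀x in an eigenbasis of S to multiples of 1/11. This adds at most 220/484 to the variance, so the total stays below 1. The second inclusion in (5) and Lemma 3.1(b) give $|S^{-1/2}V_0x|^2\le3d$. The code of Lemma 3.4 therefore stores these coordinates in O(Λ+k) bits. □

## 5. RELATED WORK

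Garofalakis and Gibbons [2004] introduced the use of fractional storage and unbiased rounding to control individual wavelet answers. Garofalakis and Kumar [2005] gave deterministic algorithms for maximum-error metrics, and Guha and Harb [2008] treated unrestricted coefficient values and other wavelet bases. These methods optimize a synopsis of a prescribed form for one data vector. Our benchmark is the best data structure for a class of vectors, so the two kinds of guarantee are incomparable.

Combining aggregates with a sample is a classical idea in survey estimation. In query processing, it appears in AQP++ [Peng et al. 2018] and in PASS [Liang et al. 2021], which optimizes a partition of the data. Cohen et al. [2011] adapt samples to range structure. Wang and Li [2026] give sharp covariance bounds for unbiased samples that preserve prescribed linear statistics. Our contribution is a choice of aggregates and sampling rates that competes, in bits, with arbitrary data structures.

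Tight space bounds are known for particular problems, such as two-dimensional approximate range counting [Wei and Yi 2018]. Safaryan et al. [2020] bound the trade-off between bits and total variance in unbiased vector compression. Kremer et al. [1999] relate the one-way communication complexity of Boolean functions under product distributions to VC dimension. We know of no earlier efficient approximation of the optimal size for arbitrary linear workloads on a box with a ratio independent of n and |Q|.

The closest general sketching result is that of Bulánek et al. [2026]. They obtain turnstile sketches for any query matrix from a factorization, with error proportional to ‖x‖₁, and prove lower bounds for quantiles. Our results do not cover that input class. Li et al. [2014] convert turnstile algorithms into linear sketches, under conditions examined by Kallaugher and Price [2020]. Our linear sketches require only the existence of a *static* data structure.

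Several ideas in our proofs come from elsewhere. Matching a workload's geometry to a lower bound against all mechanisms is established in differential privacy [Hardt and Talwar 2010; Nikolov et al. 2013]. Local search on a determinant is used for barycentric spanners [Awerbuch and Kleinberg 2008]. Splitting a function into two parts after a change of density is a theme of Banach space theory [Rosenthal 1973].

## 6. DISCUSSION

*What is charged.* The selected queries and sampling weights depend only on the workload and the intervals. We do not charge for them, just as we do not charge for a competitor's codebook. This model fits a design that is reused across many partitions, sites, or time periods. It does not bound the working memory of the decoder.

*Relative error.* Our tolerances are fixed in advance. Suppose that, for each query, the larger of the absolute answer and a sanity bound varies by at most a factor ρ over the allowed data. Set the tolerance to δ times the maximum of this quantity. Theorem 3.8 then matches any scheme of relative error δ by one of relative error (1+ε)ρδ. We have no such guarantee when ρ is unbounded.

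*Other limits.* The constants are not optimized, and we report no experiments. We do not know whether the slack ε can be removed, or how far the logarithmic overheads in Corollary 3.9 and Theorem 3.11 can be reduced. For inputs restricted to {0,1}ⁿ, we bound the number of linear measurements by O_ε(B₀), but the bound in bits refers to the full box.

## 7. CONCLUSIONS

For finite linear workloads with additive tolerances on bounded data, one determinantal objective governs the space that a synopsis needs. Its integer optimum describes arbitrary data structures, up to a slack of 1+ε in error and a factor depending only on ε in size. Its fractional optimum describes unbiased ones. In both cases, randomly rounded aggregates and a random sample attain the bound, and the same design serves unchanged as the data is updated.
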